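\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathcal Z}
\DeclareMathOperator{\co}{co}

\title{\bf A Sampled-Data Bang-Bang Theorem and Exact Integer Solution
Pre-computation for Fixed-Time Linear Control with Deadband Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hybrid model predictive control of a linear plant whose input lies in
a union of polytopes, such as a thruster with a minimum impulse bit. The plant,
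the input set and the prediction time are fixed, the state is constrained or
penalized at a fixed number of waypoints, and the number $N$ of samples grows.
Suppose that every edge of the convex hull of the input set contains a segment
of admissible inputs. We prove that every admissible input can then be replaced,
with no change in its waypoint states or its sum, by one whose mode sequence has
$(\log\log N)^{O(1)}$ switches and belongs to an explicit list of $N^{O(1)}$
sequences. For rational polyhedral problems this gives the global optimum in
polynomial time, as well as an exact explicit solution of polynomial size on the
whole feasible set. No overlap or normality assumption is used. The edge
condition is necessary: whenever it fails, some two-state plant needs $2^N$ mode
sequences. The switching bound is sharp up to its exponent: for every $s$, some
chain of integrators needs $\Omega((\log\log N)^s)$ switches.
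\end{abstract}

\section{Introduction}

Hybrid model predictive control (MPC) selects a discrete mode and a continuous
input at each of $N$ prediction steps \cite{BM}. A common source of modes is an
actuator that is either off or above a minimum level. With $q$ modes there are
$q^N$ mode sequences, called \emph{commutations}, and the search among them is
the main obstacle to a run-time guarantee.

Malyuta, A\c{c}{\i}kme\c{s}e, Cacan and Bayard \cite{MACB} proposed to move this
search off-line by storing feasible commutations on a simplicial partition. The
sequel \cite{MA} stores suboptimal ones. Both methods need a positive overlap
between the regions of different commutations, bound the partition in terms of
that overlap, and solve mixed-integer programs to build it. Both are tested on
linear plants with an input deadband. They leave a basic question unanswered:
how many of the $q^N$ commutations does such a problem ever need?

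In continuous time, the bang-bang principle \cite{LaSalle} and lossless
convexification \cite{AP,MAsemi} remove many input nonconvexities altogether.
After sampling they are no longer exact. The Shapley--Folkman lemma
\cite{Artstein} and discrete-time lossless convexification \cite{LEA} give
inputs that may violate the constraint at a few samples. Sum-up rounding
\cite{SBD} gives admissible inputs, but with a state error of the order of the
sampling period. Limits on the permitted mode changes \cite{IOB}, local methods
\cite{Frick,NPD} and limits on solver iterations \cite{FP} give up global
optimality. Exact polynomial algorithms are known in special cases. One is the
scalar interval subset sum problem with wide intervals \cite{DLD}. Another is a
chain of integrators with fixed rational data, where vertex inputs reach only
polynomially many states and dynamic programming applies. For a general sampled
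plant, vertex inputs reach exponentially many states.

Our main contribution is an exact bang-bang theorem for the sampled problem
(Theorem~\ref{th:main}). It concerns a fixed state dimension, a bounded
prediction time and a fixed number of waypoints. The input set is a fixed union
of polytopes that contains a segment of every edge of its convex hull. The
theorem shows that one list of $N^{O(1)}$ commutations loses neither feasibility
nor optimality, whatever the initial state. For rational polyhedral problems,
both the on-line problem and its explicit solution therefore have polynomial
complexity (Theorem~\ref{th:complexity}). Our second contribution is a set of
lower bounds (Theorem~\ref{th:lower}). They show that the edge condition
characterizes the input sets for which the result holds, that the prediction
time cannot be left unrestricted, and that powers of $\log\log N$ switches are
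really needed.

The result has two limitations. First, state constraints or quadratic costs at
every sample are not covered. Thus we cover the input set of the example in
\cite{MACB}, but not that example's whole MPC law. Second, the exponents that
the proof gives are very large.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:dictionary}
constructs the list. Section~\ref{sec:properties} proves exactness and the
complexity bounds. Section~\ref{sec:examples} gives the lower bounds.
Sections~\ref{sec:future} and~\ref{sec:conclusion} contain open problems and a
summary.

\section{Problem Formulation}
\label{sec:problem}

We write $a:b$ for the integers from $a$ to $b$ and $\co$ for the convex hull.
The symbol $\log$ is the base-two logarithm. Throughout, $N\ge16$.

Let $\U=\U_1\cup\dots\cup\U_q\subset\R^m$, where each $\U_i$ is a nonempty
polytope, possibly a point. A pair $(u,\delta)$ is \emph{admissible} if
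$u_k\in\U_{\delta_k}$ at every time $k$. Given $r\ge1$ \emph{waypoints}
$k_1,\dots,k_r\in1:N$, consider
\begin{equation}
\label{eq:P}
\begin{aligned}
V^*(\theta)=\inf_{u,\delta}\ & f\Big(\theta,x_{k_1},\dots,x_{k_r},
   \sum_{k=0}^{N-1}u_k\Big)\\
\text{s.t. }\ & x_0=\theta,\quad x_{k+1}=Ax_k+Bu_k,\\
& u_k\in\U_{\delta_k},\quad \delta_k\in1:q,\qquad k\in0:N-1.
\end{aligned}
\tag{P$_\theta$}
\end{equation}
Here $\theta\in\R^p$, and $f$ is convex with values in $\R\cup\{+\infty\}$.
Infinite values encode terminal and waypoint constraints. Fuel is carried as an
additional input coordinate, as explained in Section~\ref{sub:U}. As in
\cite{MACB}, (P$_\theta^\delta$) is the convex program obtained by fixing
$\delta$, and $\Theta^*$ is the set of $\theta$ for which \eqref{eq:P} is
feasible.

\begin{assumption}
\label{as:edge}
Every edge of $\co\U$ contains a nondegenerate segment that lies in some $\U_i$.
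Equivalently, $\U$ meets every edge in an infinite set.
\end{assumption}

\begin{assumption}
\label{as:sampling}
Every eigenvalue $\lambda$ of $A$ satisfies $|\lambda-1|\le\rho/N$.
\end{assumption}

If $\co\U$ is a segment, it counts as its own edge. Assumption~\ref{as:sampling}
is the precise meaning of a bounded prediction time. If $A=\exp(A_cT/N)$, it
holds for all $N$ with $\rho=e^{T\|A_c\|}-1$. For a chain of integrators it holds
with $\rho=0$ and any sampling period.

\section{Commutation Dictionary Computation}
\label{sec:dictionary}

A \emph{run} of $\delta$ is a maximal interval of times on which $\delta$ is
constant. A \emph{switch} is a time $k$ with $\delta_k\ne\delta_{k-1}$. A bound
on the number of switches alone would not give a polynomial list, because that
number must grow with $N$. We bound the product of the run lengths instead.

\begin{definition}
The weight of a commutation with run lengths $L_1,\dots,L_s$ is
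$\prod_{i=1}^s2L_i$. The dictionary $\D_N(\beta)$ is the set of commutations of
length $N$ with weight at most $N^\beta$.
\end{definition}

\begin{lemma}
\label{lem:size}
$|\D_N(\beta)|\le N^{\beta(2+\log q)}$. For fixed $q$ and integer $\beta$, the
dictionary can be listed in time polynomial in $N$.
\end{lemma}
\begin{proof}
Put $a=2+\log q$. Then $q\sum_{L\ge1}(2L)^{-a}\le\pi^2/24<1/2$. Hence the sum of
$(\text{weight})^{-a}$ over all nonempty finite mode sequences is at most $1$.
So at most $N^{\beta a}$ sequences, of any length, have weight at most
$N^\beta$. A depth-first search that appends one run at a time extends only such
sequences.
\end{proof}

\begin{algorithm}[h]
\caption{Exact solution of \eqref{eq:P}.}
\label{alg}
\begin{algorithmic}[1]
\State Off-line, list $\D\gets\D_N(\lceil c(\rho+r)\rceil)$, with $c$ from
Theorem~\ref{th:main}
\For{all $\delta\in\D$}
\State solve (P$_\theta^\delta$)
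\EndFor
\State Return the best result, or report infeasibility if there is none
\end{algorithmic}
\end{algorithm}

The dictionary in Algorithm~\ref{alg} does not depend on $\theta$, $f$, $B$ or
the waypoint times. It depends on $A$ only through $p$ and $\rho$.

\section{Properties}
\label{sec:properties}

\subsection{Exactness}

\begin{theorem}
\label{th:main}
Let $\U$ satisfy Assumption~\ref{as:edge}. There is a constant $c$, depending
only on $\U$ and $p$, with the following property. Let $A$ satisfy
Assumption~\ref{as:sampling}, and let $B$ and the $r$ waypoints be arbitrary. For
every admissible $(u,\delta)$ there is an admissible $(u',\delta')$ such that:
\begin{enumerate}
\item $u'$ and $u$ have the same sum, and give the same waypoint states from
every initial state;
\item $\delta'$ has weight at most $N^{c(\rho+r)}$;
\item $\delta'$ has at most $c(\rho+r)(\log\log N)^c$ switches.
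\end{enumerate}
\end{theorem}

The proof takes an equivalent input with the fewest switches. In
Section~\ref{sub:removal} we simplify stretches with many switches and cancel
the resulting error exactly by interpolation. This works whenever the
interpolation is well conditioned. In Section~\ref{sub:geometry} we deduce that
the switches can contain neither an evenly spread set nor a deep Cantor-like
set. These two exclusions bound the weight.

We begin by reducing to a moment problem. If $N<2\rho$, then $\delta$ itself has
weight at most $2^N\le N^\rho$ and fewer than $2\rho$ switches. So assume
$N\ge2\rho$. The principal natural logarithms $s_1,\dots,s_p$ of the eigenvalues
of $A$ then have modulus at most $\sigma=2\rho/N$. Put
\[
n=p+1,\qquad \chi(s)=s\prod_{i=1}^p(s+s_i).
\]
Let $\F$ be the $n$-dimensional space of real solutions of
$\chi(d/dt)\phi=0$. It contains the constants. For each $j$, it also contains
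functions that agree at the integers with the entries of $k\mapsto A^{j-k}B$.
Let $\F^+=\{\phi:\phi'\in\F\}$. This space contains $\F$ and has dimension
$n+1$. Fix $\psi\in\F^+\setminus\F$.

A \emph{stage} is an interval of times whose convex hull $J$ has length $H$ with
$\sigma H\le1/(4(n+1))$. Two inputs on a stage are \emph{equivalent} if
\begin{equation}
\label{eq:equiv}
\sum_k\phi(k)u_k=\sum_k\phi(k)u'_k\qquad\text{for all }\phi\in\F .
\end{equation}
Equivalent inputs have the same sum and produce the same state at the end of the
stage. Until the final step of the proof we work on one stage with $H>0$. All
constants, including those in $O(\cdot)$, depend only on $\U$ and $n$.

The next two lemmas are versions of classical facts about Chebyshev systems
\cite{KS}.

\begin{lemma}
\label{lem:interp}
A nonzero function in $\F$ has at most $n-1$ zeros in $J$, and one in $\F^+$ has
at most $n$. Hence, for distinct $t_1,\dots,t_n\in J$, there is a unique
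$\ell_j\in\F$ that equals $1$ at $t_j$ and $0$ at the other nodes. If
$\pi_j(t)=\prod_{i\ne j}(t-t_i)/(t_j-t_i)$, then on $J$
\begin{equation}
\label{eq:lagrange}
|\ell_j|\le2|\pi_j|,\qquad|\ell_j'|\le2|\pi_j'|+|\pi_j|/H .
\end{equation}
\end{lemma}
\begin{proof}
Let $0\ne\phi\in\F$ have $n-1$ zeros in $J$, and put
$\mu=\max_J|\phi^{(n-1)}|$. By Rolle's theorem, $\phi^{(i)}$ has a zero for each
$i\le n-2$. Thus $|\phi^{(i)}|\le H^{n-1-i}\mu$ for $i\le n-1$, and $\mu>0$. The
differential equation gives
\[
|\phi^{(n)}|\le\sum_{i<n}\binom ni\sigma^{n-i}H^{n-1-i}\mu
=\frac{(1+\sigma H)^n-1}{H}\,\mu\le\frac{\mu}{2H}.
\]
Therefore $\mu/2\le|\phi^{(n-1)}|\le\mu$ on $J$, which rules out an $n$-th zero.
The same argument with $s\chi(s)$ applies to $\F^+$.

Now take $\phi=\ell_j$, and let $d(t)$ be its divided difference at $t$ and the
nodes $t_i$, $i\ne j$. Then $\ell_j(t)=\pi_j(t)d(t)/d(t_j)$. The mean value
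theorem for divided differences gives $\mu/2\le(n-1)!\,|d|\le\mu$ and
$n!\,|d'|\le\mu/(2H)$. These imply \eqref{eq:lagrange}.
\end{proof}

\begin{lemma}
\label{lem:relaxed}
Let $I$ be an interval of the stage. For $k\in I$, let $\alpha_k$ be a
probability vector supported on a set $Z_k\subseteq1:z$. There are probability
vectors $\alpha'_k$ supported on $Z_k$ such that:
\begin{enumerate}
\item $\sum_k\phi(k)\alpha'_k=\sum_k\phi(k)\alpha_k$ for all $\phi\in\F$;
\item apart from at most $nz^2$ exceptional times, $I$ splits into at most
$nz^2+1$ intervals, on each of which $\alpha'_k$ is a unit vector that depends
only on $Z_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Maximize $\sum_{k,i}i\,\psi(k)\alpha'_{k,i}$ subject to the support conditions
and item~1. Linear programming duality gives $\phi_1,\dots,\phi_z\in\F$ such that
$\alpha'_k$ is supported on the maximizers of $i\psi(k)-\phi_i(k)$ over
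$i\in Z_k$. The difference of two of these $z$ functions is a nonzero element of
$\F^+$, so it has at most $n$ zeros in $J$. Between consecutive zeros of the
differences, the $z$ functions keep a fixed strict order.
\end{proof}

\subsection{Switch Removal}
\label{sub:removal}

Let $\Z$ be the set of all vertices of $\U_1,\dots,\U_q$. Write each $u_k$ as a
convex combination of the vertices of $\U_{\delta_k}$ and apply
Lemma~\ref{lem:relaxed}. We obtain an equivalent input with the same $\delta$
and the following form. Apart from $O(1)$ times, the stage consists of $O(1)$
intervals, called \emph{blocks}, on each of which
\begin{equation}
\label{eq:block}
u_k=v(\delta_k)\quad\text{for some map } v:1:q\to\Z\text{ with }v(i)\in\U_i .
\end{equation}

Assumption~\ref{as:edge} enters only through the next lemma. For each edge $e$
of $\co\U$, fix a mode $i_e$, a point $o_e$ and a vector $d_e\ne0$ with
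$o_e+[-1,1]d_e\subseteq e\cap\U_{i_e}$. An input value together with its mode is
\emph{$e$-adjustable} if the mode is $i_e$ and the value lies in
$o_e+[-\frac12,\frac12]d_e$.

For $v,v'\in\Z$, let $F(v,v')$ be the face of $\co\U$ whose relative interior
contains $(v+v')/2$. This face contains $v$ and $v'$. The vectors $d_e$ of its
edges span its direction space.

\begin{lemma}
\label{lem:patch}
There is a constant integer $\nu\ge1$ such that every pair $v,v'\in\Z$ has a
\emph{patch}: a list of $2\nu$ admissible values in $F(v,v')$, with their modes,
whose sum is $\nu(v+v')$ and which has a separate $e$-adjustable entry for each
edge $e$ of $F(v,v')$.
\end{lemma}
\begin{proof}
Write $(v+v')/2$ as a convex combination, with all weights positive, of the
vertices of $F(v,v')$ and the points $o_e$ of its edges. All these points lie in
$\U$. For large $\nu$, multiply the weights by $2\nu$ and round them to positive
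integers with sum $2\nu$, changing each by at most $1$. The list with these
multiplicities misses the required sum by a bounded vector in the direction
space of the face. Write this vector as $\sum_e\gamma_ed_e$ with
$\gamma_e=O(1)$. Spread $\gamma_ed_e$ evenly over the $\Omega(\nu)$ copies of
$o_e$. For all large $\nu$ these copies stay $e$-adjustable. There are finitely
many pairs, so one $\nu$ serves them all.
\end{proof}

\begin{lemma}
\label{lem:removal}
There are constant integers $M,\tau,D,\Lambda_0$ with the following property.
Fix a block, and call an interval of it a \emph{window} if $\delta$ has at least
$M$ runs on it. For every integer $\Lambda\ge\Lambda_0$, the windows can be
colored with $\tau$ colors so that the following holds. Suppose that
$I_1,\dots,I_n$ are disjoint windows of one color, and that every choice of nodes
$t_j\in I_j$ satisfies
\begin{equation}
\label{eq:conditioned}
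|\ell_j|\le\Lambda,\qquad|\ell'_j|\le\Lambda^{-D}
\qquad\text{on }\co I_1\cup\dots\cup\co I_n,\quad j\in1:n .
\end{equation}
Then there is an equivalent admissible pair with fewer switches.
\end{lemma}
\begin{proof}
Steps 1--4 rewrite a single window and define its color. Step~5 cancels the
errors of $n$ windows. We use a constant $M_1$ that is fixed in Step~4. The run
counts $C_1$ and $C_2$ below do not depend on it. The constant $\Lambda_0$ is
chosen last.

\smallskip\noindent\emph{Step 1: classify the modes.}
Put $M=(2M_1)^{q+1}$. Suppose that an interval has $R\ge2M_1$ runs and that some
mode occurs in it, but fewer than $M_1$ times. Deleting those times leaves at
most $M_1$ intervals. One of them has at least $(R-M_1)/M_1\ge R/(2M_1)$ runs, and
it has fewer modes. Repeating this, we find a subinterval $I$ of the window with
at least $M_1$ runs, in which every mode that occurs does so at least $M_1$
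times. Only $I$ will be changed.

There are at most $q$ modes, so we can choose $\iota\in0:q$ such that, with
$w=\Lambda^{4\iota}$, no mode has its number of occurrences in
$(w,\Lambda^4w]$. Let $h$ be a most frequent mode. Call a mode \emph{dense} if it
is $h$ or occurs more than $\Lambda^4w$ times. Call the other modes of $I$
\emph{sparse}. Each sparse mode occurs at most $w$ times. Let $E$ be the span of
$v(i)-v(h)$ over all modes $i$ of $I$, and let $E_{\rm d}$ be the span over the
dense modes.

\smallskip\noindent\emph{Step 2: simplify the dense modes.}
Replace every sparse mode by $h$. Apply Lemma~\ref{lem:relaxed} to the unit
vectors of the resulting sequence, with every $Z_k$ equal to the set of dense
modes. Put $h$ at the exceptional times. This gives a sequence $\bar\delta$ of
dense modes with $O(1)$ runs. Inputs are assigned to modes by \eqref{eq:block}.
The exceptional times change the moment $\sum_k\phi(k)u_k$ by $O(1)$ terms
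$\phi(k)y$, with bounded $y\in E_{\rm d}$. Since $1\in\F$, each dense mode loses
at most $O(1)$ occurrences.

\smallskip\noindent\emph{Step 3: gather the sparse modes.}
This step adapts the extremal argument for power sums that underlies the degree
principle \cite{Riener}. Let a sparse mode have occurred at the times
$\zeta_1,\dots,\zeta_b$. Among all $\xi\in(\co I)^b$ with
\[
\sum_i\phi(\xi_i)=\sum_i\phi(\zeta_i)\qquad\text{for all }\phi\in\F,
\]
choose one that maximizes $\sum_i\psi(\xi_i)$. Suppose that $n$ of its
coordinates were distinct interior points of $\co I$. Take a basis of $\F^+$
modulo constants that consists of $\psi$ and $n-1$ elements of $\F$. Its
derivatives form a basis of $\F$. By Lemma~\ref{lem:interp}, the $n$
corresponding sums have a nonsingular Jacobian in these $n$ coordinates. We
could then increase the sum for $\psi$ and keep the others fixed, which is a
contradiction. Thus the $\xi_i$ occupy at most $n+1$ locations.

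Process the locations of all sparse modes one at a time. If a location has
multiplicity $j$, overwrite $\bar\delta$ with its mode at the $j$ nearest times of
$I$ that are not yet overwritten. In total at most $\min(qw,|I|)$ times are
needed, so each $\xi_i$ receives a time $\zeta_i'$ with
$|\zeta'_i-\xi_i|\le qw$. Each location uses an interval minus the times used
before. Hence the new sequence $\tilde\delta$ has at most $C_1=O(1)$ runs.

Removing one occurrence of a sparse mode $g$ in Step~2 and reinserting it here
changes the moment by
\[
\big(\phi(\zeta_i')-\phi(\zeta_i)\big)\big(v(g)-v(h)\big)
+\phi(\zeta'_i)\big(v(h)-v(\bar\delta_{\zeta'_i})\big).
\]
After summing over $i$, we may replace $\phi(\zeta_i)$ by $\phi(\xi_i)$. So the
total change in Steps 2 and 3 is the sum of two linear functions of $\phi\in\F$:
\begin{align}
&\text{a \emph{coarse} error in }E_{\rm d},\text{ of size }
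  O\big(w\max_{\co I}|\phi|\big),\label{eq:coarse}\\
&\text{a \emph{fine} error in }E,\text{ of size }
  O\big(w^2\max_{\co I}|\phi'|\big).\label{eq:fine}
\end{align}

Each sparse mode has kept its number of occurrences. So has $h$, if it is the
only dense mode. If there are several dense modes, each still occurs at least
$\Lambda^4w-O(w)\ge\Lambda^4w/2\ge M_1$ times, for $\Lambda_0$ large. In all
cases every mode of $I$ occurs at least $M_1$ times in $\tilde\delta$.

\smallskip\noindent\emph{Step 4: insert patches.}
Require $M_1\ge2\nu C_1$. Then every mode of $I$ has a run of length at least
$2\nu$ in $\tilde\delta$. List all runs of at least this length in time order.
For each two consecutive runs in the list, replace the last $\nu$ entries of the
first and the first $\nu$ entries of the second by the patch of their two values.
The runs between them are short, so such a \emph{small patch} lies within an
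interval of length $O(1)$.

Put $a=\Lambda^2w$. If there are several dense modes, also list the runs of
$\tilde\delta$ of length at least $4\nu a$. Every dense mode has one, for
$\Lambda_0$ large. For each two consecutive runs in this list, skip the $\nu$
entries at each of the facing ends and take the next $\nu a$ entries of each run.
Replace these by the patch of the two values, with every entry repeated $a$
times. Such a \emph{large patch} lies within an interval of length $O(a)$. No two
patches use the same time.

The result has at most $C_2=O(1)$ runs on $I$. We now fix
$M_1=\max(2\nu C_1,C_2+3)$.

A patch preserves the sum of the inputs. Its effect on the moment is therefore
unchanged if a constant is subtracted from $\phi$. This effect lies in the
direction space of the patch's face and has size
\begin{equation}
\label{eq:patcherror}
O\big(a^2\max_{\co I}|\phi'|\big).
\end{equation}
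Let $\E$ be the set of edges of the faces of all patches, and let $\E_{\rm d}$ be
the corresponding set for the large patches. The first list of runs visits every
mode of $I$, so $\{d_e:e\in\E\}$ spans a space containing $E$. In the same way,
$\{d_e:e\in\E_{\rm d}\}$ spans a space containing $E_{\rm d}$. (If $h$ is the only
dense mode, then $E_{\rm d}=\{0\}$.) The color of the window is
$(\iota,\E,\E_{\rm d})$. There are $\tau=O(1)$ colors.

\smallskip\noindent\emph{Step 5: cancel the error.}
Rewrite $I_1,\dots,I_n$ as above. They share $w$, $a$, $\E$ and $\E_{\rm d}$. Put
$a_e=a$ for $e\in\E_{\rm d}$ and $a_e=1$ for the other $e\in\E$. Take $D=8q+5$, so
that $a^2\Lambda^{-D}\le1/\Lambda$.

For each set of edges, fix a linear rule that expands vectors of their span in
the $d_e$. Expand the coarse errors over $\E_{\rm d}$ and all other errors over
$\E$. The total change of moment becomes $\sum_{e\in\E}\epsilon_e(\phi)d_e$, with
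linear functionals $\epsilon_e$ on $\F$. By
\eqref{eq:coarse}--\eqref{eq:patcherror} and $w\Lambda=a/\Lambda$, every function
$\ell_j$ in \eqref{eq:conditioned} satisfies
\[
|\epsilon_e(\ell_j)|=O(a_e/\Lambda).
\]

Each window has at least $a_e$ entries that are $e$-adjustable, and these can be
taken disjoint for different $e$. Arrange their times into $a_e$ disjoint tuples
$(t_1,\dots,t_n)$ with $t_j\in I_j$. For each tuple, with its own functions
$\ell_j$, subtract $\epsilon_e(\ell_j)d_e/a_e$ from the input at $t_j$. Since
$\phi=\sum_j\phi(t_j)\ell_j$ for every $\phi\in\F$, the tuple subtracts exactly
$\epsilon_e(\phi)d_e/a_e$ from the moment. All tuples together restore
\eqref{eq:equiv}.

Each adjusted input moves by $O(1/\Lambda)\,d_e$, so it stays in $\U_{i_e}$ for
$\Lambda_0$ large. Each rewritten interval had at least $C_2+3$ runs and now has
at most $C_2$. At most two switches are added at its ends. The number of
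switches has therefore decreased.
\end{proof}

\subsection{Geometry of the Remaining Switches}
\label{sub:geometry}

From now on, $\delta$ has the fewest switches among all admissible pairs
equivalent to the given one on the stage. Fix a block and let $S$ be the set of
switches in it. An interval of the block that contains $M$ points of $S$ is a
window.

\begin{lemma}
\label{lem:spread}
There are constants $K$ and $\varepsilon\in(0,1)$ such that, among any $K$ points
of $S$ in an interval of length $L$, some two are less than $L^{1-\varepsilon}$
apart.
\end{lemma}
\begin{proof}
Take $\varepsilon=1/(2n(D+1))$ and a large integer $K\ge n\tau M$. Suppose that
the claim fails. We may take $L$ to be the diameter of the $K$ points, so that
$K-1\le L\le H$. Put $\Lambda=\lceil2L^{\varepsilon n}\rceil$, which is at least
$\Lambda_0$ for $K$ large.

Split the points into $n\tau$ consecutive groups of at least $M$. The groups span
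windows at mutual distance at least $L^{1-\varepsilon}$, and $n$ of these windows
have the same color. For any nodes in these $n$ windows, we have
$|\pi_j|\le L^{\varepsilon n}$ and $|\pi'_j|\le(n-1)L^{\varepsilon n-1}$ on their
hulls. By \eqref{eq:lagrange}, $|\ell_j|\le\Lambda$ and
$|\ell'_j|\le n\Lambda/L$. Since $\Lambda^{D+1}\le3^{D+1}\sqrt L$, condition
\eqref{eq:conditioned} holds for $K$ large. Lemma~\ref{lem:removal} then
contradicts minimality.
\end{proof}

Assume that $S$ is nonempty and arrange it in a binary \emph{gap tree}. The root
is $S$. A node $X$ with at least two points is split into two children at a
largest gap between consecutive points. Let $\gamma(X)$ be the length of this
gap and $L(X)$ the diameter of $X$. Neither quantity increases down the tree.

\begin{lemma}
\label{lem:tree}
There are constants $K_1>1$ and $K_2$ such that:
\begin{enumerate}
\item $L(X)\le K_1\gamma(X)$ for every internal node $X$;
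\item if $Y$ lies $K_2$ levels below $X$, then
$L(Y)\le L(X)^{1-\varepsilon/2}\le L(X)/K_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $K_1=(2K)^{1/\varepsilon}$ and $L=L(X)$. Suppose that $L>K_1\gamma(X)$. For
each $j\in0:K-1$, take the first point of $X$ that is at least $\min X+jL/K$.
These $K$ points are at least $L/K-\gamma(X)\ge L/(2K)$ apart.
Lemma~\ref{lem:spread} gives $L<K_1$, which contradicts $\gamma(X)\ge1$.

For item~2, put $K_2=\lceil K_1^{2/\varepsilon}\rceil$. Then $X$ has more than
$K_2$ points, so $L\ge K_2$ and $L^{\varepsilon/2}\ge K_1$. Let $X=X_0,X_1,\dots$
be the path to $Y$. Choose a point in the sibling of each of $X_1,\dots,X_K$.
These points are at least $\gamma(X_{K-1})\ge L(Y)/K_1$ apart. By
Lemma~\ref{lem:spread}, $L(Y)<K_1L^{1-\varepsilon}\le L^{1-\varepsilon/2}$.
\end{proof}

Lemma~\ref{lem:tree} controls the depth of the tree. To control its width we use
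the Horton--Strahler \emph{order} \cite{FRV}. A leaf has order $0$. An internal
node has the larger of the orders of its children, plus one if they are equal. A
node of order $b$ contains at least $2^b$ points.

\begin{lemma}
\label{lem:order}
The order of the root is at most a constant $\omega$.
\end{lemma}
\begin{proof}
Put $\Lambda=\max(\Lambda_0,\lceil2K_1^{n^2}\rceil)$ and $j_0=n(K_2+1)$. Choose
$b$ such that $2^b\ge M$ and $5n^2\Lambda/(2^b-1)\le\Lambda^{-D}$. Suppose that the
root has order at least $\tau j_0+b$.

\smallskip\noindent\emph{A family of windows of one color.}
A $0$-fork is a set consisting of one node. A $(j+1)$-fork is the union of two
$j$-forks that lie in the two different child subtrees of some node. By the
definition of order, there is a $\tau j_0$-fork whose members have order at least
$b$. Its members span disjoint windows, which we color by
Lemma~\ref{lem:removal}.

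Given a $j$-fork, let the score of a color be $0$ if the color is absent.
Otherwise let it be $1+i$, where $i$ is largest such that the fork contains an
$i$-fork of that color. The scores sum to at least $j+1$, by induction on $j$.
Indeed, if the two halves have different score vectors, their entrywise maximum
has a larger sum than one of them. If the vectors are equal, every positive score
increases. Hence there is a $j_0$-fork $\mathcal W$ of one color.

\smallskip\noindent\emph{Choice of $n$ windows.}
Let $Q$ be the union of the convex hulls of the members of $\mathcal W$. Choose
Fekete points of $Q$, that is, points $z_1,\dots,z_n\in Q$ that maximize
\[
\Delta(z)=\prod_{i<j}|z_i-z_j| .
\]
We claim that they lie in the hulls of $n$ different members.

Suppose instead that $z_1,z_2\in\co Y$ with $Y\in\mathcal W$. The node $Y$ has
$j_0$ ancestors whose other child subtree contains a member of $\mathcal W$.
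These other children have disjoint hulls. Among the $n$ highest such ancestors
there is therefore one, $X$, whose other child $X'$ has no $z_j$ in its hull.
Pick $z'\in Q\cap\co X'$, and let $j\ge2$.

If $z_j\in\co X$, the gap of $X$ separates $z_j$ from $z'$. Otherwise, the gap of
some ancestor of $X$ separates $z_j$ from both $z'$ and $z_1$, and the hull of
that ancestor contains all three points. In either case,
Lemma~\ref{lem:tree} gives
\[
|z'-z_j|\ge|z_1-z_j|/K_1 .
\]
Moreover, $Y$ is at least $nK_2$ levels below $X$, so
\[
|z'-z_2|\ge L(X)/K_1\ge K_1^{n-1}L(Y)\ge K_1^{n-1}|z_1-z_2| .
\]
Replacing $z_1$ by $z'$ multiplies $\Delta$ by at least $K_1>1$. This
contradiction proves the claim.

\smallskip\noindent\emph{Conditioning.}
Let $z_j\in\co Y_j$ with distinct $Y_j\in\mathcal W$, and take any nodes
$t_j\in\co Y_j$. Apply Lemma~\ref{lem:tree} to the lowest common ancestor of
$Y_i$ and $Y_j$. It gives $|t_i-t_j|\ge|z_i-z_j|/K_1$, and so
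$\Delta(t)\ge K_1^{-n^2}\Delta(z)$.

For $y\in Q$, the number $|\pi_j(y)|$ is the factor by which $\Delta(t)$ changes
when $t_j$ is replaced by $y$. By maximality, $|\pi_j|\le K_1^{n^2}\le\Lambda/2$
on $Q$. Markov's inequality bounds the derivative of a polynomial of degree $d$
on an interval of length $L$ by $2d^2/L$ times its maximum modulus. Hence
$|\pi'_j|\le n^2\Lambda/L(Y_i)$ on $\co Y_i$. Since $H\ge L(Y_i)\ge2^b-1$,
inequality \eqref{eq:lagrange} and the choice of $b$ give
\eqref{eq:conditioned}. Lemma~\ref{lem:removal} again contradicts minimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
At each internal node of the gap tree, mark a child of largest order. A step to
the unmarked child lowers the order. By Lemma~\ref{lem:order}, a path from the
root takes at most $\omega$ such steps. So there are at most $(j+1)^\omega$ nodes
at depth $j$. By Lemma~\ref{lem:tree}, each internal node at that depth satisfies
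\[
\log\gamma(X)\le\log L(X)\le(1-\varepsilon/2)^{\lfloor j/K_2\rfloor}\log N .
\]
A node with an internal child has $L(X)\ge2$. The depth is therefore
$O(\log\log N)$, and $|S|=O((\log\log N)^{\omega+1})$.

Each gap between consecutive points of $S$ is split at exactly one internal node.
Summing over these nodes,
\[
\sum_X\log(2\gamma(X))\le|S|+\log N\sum_{j\ge0}(j+1)^\omega
(1-\varepsilon/2)^{\lfloor j/K_2\rfloor}=O(\log N).
\]
The stage has $O(1)$ blocks. All but $O(1)$ of its runs correspond to such gaps,
and the others have length at most $N$. Thus $\delta$ has weight $N^{O(1)}$ and
$O((\log\log N)^{\omega+1})$ switches on the stage. This is also true for a stage
with a single time.

Finally, cut the horizon at the waypoints, and cut the pieces into stages. At
most $r+1+8(n+1)\rho$ stages are needed. Replace the input on each stage by a
minimal equivalent one. This preserves the input sum and every waypoint state.
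Under concatenation the weight is at most the product of the weights, and each
junction adds at most one switch.
\end{proof}

\subsection{Complexity}

\begin{theorem}
\label{th:complexity}
Fix $p$, $r$, $\rho$ and $\U$, and let Assumptions~\ref{as:edge}
and~\ref{as:sampling} hold.
\begin{enumerate}
\item For every $\theta$, Algorithm~\ref{alg} returns $V^*(\theta)$ by solving
$N^{O(1)}$ convex programs. It returns a global minimizer if one exists.
\item Suppose that $\U$, $A$ and $B$ are rational and that the epigraph of $f$ is
given by rational linear inequalities. Let $\Sigma$ be $N$ plus the bit size of
these data. In time polynomial in $\Sigma$, one can partition all of $\Theta^*$
into relatively open polyhedra, each with one optimal commutation and an optimal
input that is affine in $\theta$. The cell containing a given $\theta$, or the
fact that $\theta\notin\Theta^*$, is found with $O(\log\Sigma)$ arithmetic
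operations and comparisons.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main}, every argument of $f$ that an admissible pair attains
is attained with $\delta\in\D$. With Lemma~\ref{lem:size}, this proves item~1.

For item~2, the waypoint states and the input sum form a vector
$G\theta+\sum_kG_ku_k$ of fixed dimension $rp+m$. In fixed dimension, the
vertices of a Minkowski sum of polytopes, with their decompositions into
summands, can be computed in polynomial time \cite{GS}. Do this for
$\sum_kG_k\U_{\delta_k}$, for each $\delta\in\D$. Cover each sum by the
polynomially many simplices spanned by its vertices. Barycentric interpolation of
the vertex inputs gives an admissible input for every point of such a simplex.

Problem \eqref{eq:P} is now the best of polynomially many linear programs. Their
variables are the barycentric weights and the cost, so their number is bounded.
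The parameter enters only on the right-hand side. Each feasible program attains
its minimum at a basic solution. There are polynomially many basic solutions in
total, and each is affine in $\theta$.

Form the arrangement in $\R^p$ of the hyperplanes on which a constraint becomes
tight at a basic solution, or two basic solutions have equal cost. On each face
of this arrangement, the feasible basic solutions and the order of their costs
are constant. Store the best one. In fixed dimension, an arrangement can be
preprocessed in polynomial time for point location in logarithmically many steps
\cite{DL}.
\end{proof}

In the setting of item~2, the programs in Algorithm~\ref{alg} are linear, so it
also runs in polynomial time for rational $\theta$.

\subsection{Choice of $\U$}
\label{sub:U}

Assumption~\ref{as:edge} holds for the one-sided thruster $\{0\}\cup[l,1]$ with
$0<l<1$. It is preserved by Cartesian products, because an edge of a product of
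two polytopes is an edge of one factor times a vertex of the other.

It also holds for the closed version of the input set of \cite{MACB},
\[
\U_0=\{0\}\cup(\U_{\rm ext}\setminus\operatorname{int}\U_{\rm int}),
\]
where $\U_{\rm int}\subset\operatorname{int}\U_{\rm ext}$ are boxes centered at
the origin. Indeed, $\U_0$ and $\U_{\rm ext}$ agree near every vertex of
$\U_{\rm ext}$.

To include a fuel cost $\sum_k\|u_k\|$ for a polyhedral norm, take
$\bar z>\max_{\U_{\rm ext}}\|u\|$ and use the input set
\[
\U=\{(u,z):u\in\U_0,\ \|u\|\le z\le\bar z\}.
\]
The fuel bound $\sum_kz_k$ is then part of the input sum. Let $\mathcal P$ be the
polytope obtained by writing $\U_{\rm ext}$ in place of $\U_0$. Every vertex of
$\mathcal P$ other than the origin lies over the boundary of $\U_{\rm ext}$, and
near such a vertex $\mathcal P$ and $\U$ agree. So $\mathcal P=\co\U$, and every
edge meets $\U$ in an infinite set. Theorem~\ref{th:complexity} therefore covers
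minimum-fuel transfers with a minimum impulse bit.

\subsection{Extensions}

A long horizon with a fixed sampling period is also covered when the plant is
periodic up to polynomial drift.

\begin{corollary}
Fix an integer $P\ge1$. Theorem~\ref{th:complexity} remains true, with a
different dictionary of polynomial size, if Assumption~\ref{as:sampling} is
required of $A^P$ instead of $A$.
\end{corollary}
\begin{proof}
Split the times into their $P$ residue classes. The contribution of one class to
a waypoint state is a power of $A$ times a state of the plant $(A^P,B)$, started
at zero and driven by that class. Apply Theorem~\ref{th:main} to each class, and
interleave the $P$ dictionaries. For a class with fewer than $16$ times, use all
mode sequences.
\end{proof}

For example, this applies to the Clohessy--Wiltshire--Hill dynamics sampled $P$
times per orbit, over any number of orbits.

\section{Illustrative Examples}
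\label{sec:examples}

The following examples show the limits of Theorem~\ref{th:main}. In all of them,
the only state constraint is $x_N=0$ and $A$ is invertible. Each input then
steers exactly one initial state to the origin. We first give a test for an input
to be the only one that does so.

\begin{lemma}
\label{lem:forcing}
Let $\U=\{0\}\cup[l,1]$ with $0<l<1$, and let $X\subseteq0:N-1$. Suppose that the
space $\Phi$ of sequences $k\mapsto y^{\mathsf T}A^{N-1-k}B$, $y\in\R^p$, contains
a positive sequence. Suppose also that for each $t\in X$ some $\phi\in\Phi$
satisfies
\[
\phi(k)\ge0\quad(k\ne t),\qquad\sum_{k\in X,\ k\le t}\phi(k)<0 .
\]
Let $u$ equal $l$ on $X$ and $0$ elsewhere. Then no other admissible input has
the same effect on $x_N$.
\end{lemma}
\begin{proof}
Let $u'$ have the same effect. We show that $u'_t\ge l$ for $t\in X$, in
decreasing order of $t$. Subtract $l$ from $u'$ at the points of $X$ after $t$. By
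induction the remainder is nonnegative. Its moment against $\phi$ is
$l\sum_{k\in X,k\le t}\phi(k)<0$. Hence $u'_t>0$, and so $u'_t\ge l$. Thus
$u'\ge u$, and the positive sequence in $\Phi$ forces equality.
\end{proof}

\begin{theorem}
\label{th:lower}
Consider \eqref{eq:P} with the constraint $x_N=0$.
\begin{enumerate}
\item If $\U$ violates Assumption~\ref{as:edge}, there is a plant with $p=2$ and
$\rho=1$ for which at least $2^N$ commutations are needed to cover $\Theta^*$.
\item Let $\U=\{0\}\cup[l,1]$ with $0<l<1$. For
$A=\operatorname{diag}(\frac12,\frac14,\frac18)$ and $B=(1,1,1)^{\mathsf T}$, all
$2^N$ commutations are needed. So the bound on $\rho$ in
Theorem~\ref{th:complexity} cannot be dropped.
\item For the same $\U$ and every $s\ge1$, there is a chain of integrators, of
length depending only on $s$, with the following property. For every large $N$,
some $\theta\in\Theta^*$ has a unique feasible commutation, and it has
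$\Omega((\log\log N)^s)$ switches.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Item 1.} Let $e$ be an edge with $e\cap\U$ finite. Take
$A=\operatorname{diag}(1,\lambda)$ with $\lambda=1+1/N$. Let the first row of $B$
be a linear functional whose maximizers on $\co\U$ are exactly $e$. Let the second
row be nonconstant on $e$. A nonzero polynomial with coefficients in
$\{0,\pm1\}$ has no rational root other than $0$ and $\pm1$. So the $2^N$
sequences of endpoints of $e$ steer $2^N$ different initial states to the origin.

For each of these states, the first coordinate forces $u_k\in e$ for all $k$.
Each $\U_i\cap e$ is convex and finite, so it has at most one point. A
commutation therefore determines the input, and it serves at most one of these
states.

\smallskip\noindent\emph{Item 2.} Here $\Phi$ is spanned by $2^k$, $4^k$ and
$8^k$. For a given $t$, put
\[
\phi(k)=z(z-\tfrac12)(z-2),\qquad z=2^{k-t}.
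\]
This sequence is nonnegative for $k\ne t$. Also $\phi(t)=-\frac12$,
$\phi(t-1)=0$, and $\phi(k)<2^{k-t}$ for $k\le t-2$. Hence
Lemma~\ref{lem:forcing} applies to every $X$.

\smallskip\noindent\emph{Item 3.} Put $R_j=2^{3^j}$. Let $X_{s,j}$ be the set of
sums of $s$ distinct numbers among $R_1,\dots,R_j$, with $X_{0,j}=\{0\}$. It
consists of $\binom js$ multiples of $8$ in $[0,2R_j]$. Put $d_0=0$ and
$d_s=5d_{s-1}+8$. We claim that each $t\in X_{s,j}$ has a polynomial $g$ of degree
at most $d_s$ with
\[
g(t)=1,\qquad|g(k)|\le(1+|t-k|)^{d_s}\ \text{ for all }k,\qquad
|g(k)|\le(t-k)^{-2}\ \text{ for }k\in X_{s,j},\ k<t .
\]
For $s=0$, take $g=1$. Otherwise, let $R_i$ be the largest summand of $t$, and let
$\tilde g$ be the polynomial for $t-R_i\in X_{s-1,i-1}$. Put
\[
g(k)=\tilde g(k-R_i)\,(k/t)^{4d_{s-1}+8}.
\]
The first two properties hold because $|k/t|\le1+|t-k|$. The third is inherited
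when $k$ also has largest summand $R_i$. Any other $k<t$ in $X_{s,j}$ has all its
summands below $R_i$. Then $i\ge2$, $k\le2R_{i-1}\le\sqrt{R_i}$ and
$1+t-k\le R_i^2$. Therefore
\[
|g(k)|\le R_i^{2d_{s-1}}R_i^{-2d_{s-1}-4}=R_i^{-4}\le(t-k)^{-2}.
\]
This proves the claim.

For a chain of $2d_s+3$ integrators, $\Phi$ consists of all polynomials of degree
at most $2d_s+2$. Take $\phi(k)=((k-t)^2-1)g(k)^2$. It is nonnegative at the
integers $k\ne t$, and
\[
\sum_{k\in X_{s,j},\ k\le t}\phi(k)\le-1+\sum_{i\ge2}i^{-2}<0 .
\]
Choose the largest $j$ with $2R_j<N$, so that $j=\Theta(\log\log N)$. By
Lemma~\ref{lem:forcing}, the input with $\binom js$ isolated pulses on $X_{s,j}$
is the only feasible one for its initial state.
\end{proof}

\section{Future Work}
\label{sec:future}

The constant $c$ comes from several pigeonhole arguments, and its true size is
unknown. Sharp values for small plants would show whether the dictionary is
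useful in practice. It would also be valuable to treat curved input sets, such as
Euclidean thrust bounds, where no finite set of vertices is available. Two
further open cases are state constraints at every sample and undamped oscillators
that are sampled at an incommensurate rate over a long horizon.

\section{Conclusion}
\label{sec:conclusion}

For a linear plant of fixed dimension, a bounded prediction time and a fixed
number of waypoints, a condition on the edges of a polyhedral input set decides
how many commutations can be needed. If it holds, one explicit list of polynomial
size is exact for all initial states, and rational polyhedral problems have an
optimal explicit solution of polynomial size. If it fails, two states already
suffice to require exponentially many commutations.

\end{document}
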